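# Star Product Private Information Retrieval from Gabidulin Codes: The Cost of the Base Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers private information retrieval (PIR) from $n$ servers that store many files with an $[n,k]$ Gabidulin code over $\mathbb F_{q^s}$, where any $t$ servers may collude. The rate $1-(k+t-1)/n$ has been stated for this system for every base field $\mathbb F_q$. We show that for star product schemes, in which each server returns inner products of its query and its data, the best rate depends on $q$, however large $s$ is. From any curve of genus $g$ over $\mathbb F_q$ with $n\ge k+t+g$ rational points, we construct a Gabidulin code and a scheme of rate $1-(k+t-1+g)/n$. Conversely, when $k$, $t$ and $n-k-t$ are all proportional to $n$, a star product scheme of rate $1-(k+t-1+\gamma)/n>1/n$ yields a curve over $\mathbb F_q$ of genus at most $\gamma$ with $n-O(\gamma+1)$ rational points. In this range, and for $q$ large enough to allow a positive rate, the least asymptotic loss in rate is therefore between $1/(A(q)+c)$ and $1/A(q)$, where $A(q)$ is Ihara's constant and $c$ is independent of $q$. Weaker explicit bounds are proved for every $t\ge2$.

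## I. Introduction

A user who downloads a file normally tells the servers which file she wants. Private information retrieval (PIR) [1] removes this leak at the price of a larger download. The optimal download is known for replicated data with collusion [2] and for maximum distance separable (MDS) coded data without collusion [3].

For coded data with $t$ colluding servers, the standard construction is the star product scheme of Freij-Hollanti, Gnilke, Hollanti and Karpuk [4]. Its rate is governed by the coordinatewise product of the storage code and a query code. With generalized Reed–Solomon (GRS) codes it equals
$$1-\frac{k+t-1}{n}. \tag{1}$$
Algebraic geometry codes have been used to reduce the alphabet size, at some cost in rate [7], [8].

Tajeddine, Wachter-Zeh and Hollanti [5] studied PIR over a random linear network, with the data stored by a Gabidulin code. Their Theorem 1 states the rate (1), with no condition on the base field or on the choice of linearly independent evaluation points. The analysis replaces the coordinatewise product by the composition $f(g(z))$ of linearized polynomials. However, for $k\ge2$ the stored symbol $f(\alpha_j)$ determines $f(g(\alpha_j))$ only if $g(\alpha_j)\in\mathbb F_q\alpha_j$. Martínez-Peñas [6] obtained a locally computable product for linearized Reed–Solomon codes, by letting each server combine a whole block of coordinates.

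In the present work, we ask what rate Gabidulin storage allows under the inner product responses of [5, Sec. II-D]. The code is MDS and its alphabet may be arbitrarily large, so the usual alphabet restrictions do not apply. We find that the rate is nevertheless controlled by curves over the *base* field.

*Contributions:* The upper bounds below concern star product schemes with many files, as defined in Section II-C.

- Every curve of genus $g$ over $\mathbb F_q$ with $n\ge k+t+g$ rational points gives a Gabidulin code that comes within $g/n$ of (1) (Theorem 1).
- Fix $q$, $t\ge2$ and the storage rate $k/n\in(0,1)$. Every Gabidulin code then falls short of (1) by $\Omega(1/\log n)$. With queries over $\mathbb F_q$, as in [5], it falls short by a constant (Theorem 2).
- When $k$, $t$ and $n-k-t$ are proportional to $n$, the loss in our construction is optimal up to a factor that tends to $1$ as $q\to\infty$ (Theorem 3 and Corollary 1). In this range, (1) requires $q\ge n-O(1)$.

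The last result uses an inverse theorem for products of codes. The closest earlier results are the characterization of GRS codes as the equality case by Mirandola and Zémor [9], the Freiman theorem for function fields of Couvreur and Zémor [10], and Castelnuovo theory [11]. Recent work on MDS codes with small squares appears in [12], [13]. We prove the version that we need (Proposition 2) as a tool, and make no priority claim for it. It gives a curve over the algebraic closure, which by itself does not limit $n$. The limit comes from showing that a Gabidulin code forces the curve, and nearly all of the evaluation points on it, to be defined over $\mathbb F_q$.

## II. Preliminaries

### A. Notation

| Symbol | Meaning |
|---|---|
| $n$ | Number of servers |
| $k$ | Dimension of the storage code $C$ |
| $t$ | Number of colluding servers |
| $m$, $\beta$ | Number of files, and of stripes per file |
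| $D$ | Query code |
| $\gamma$ | Excess, $\dim(C\star D)-(k+t-1)$ |
| $R_{\mathsf{PIR}}$ | PIR rate |
| $\mathbb K$ | Algebraic closure of $\mathbb F_q$ |
| $\sigma$ | The map $x\mapsto x^q$, applied coordinatewise |

A linear code over a finite field is identified with its span over $\mathbb K$. This preserves dimensions, distances and products. A *unit* is a word with no zero entry.

For a code $A$ and a set $S$ of coordinates, $A|_S$ is the restriction to $S$, and $A(-S)$ is the subcode vanishing on $S$. We call $A$ *$t$-uniform* if $\dim A|_S=|S|$ whenever $|S|\le t$, that is, if its dual distance exceeds $t$. A code of full support contains a unit, since $\mathbb K$ is infinite.

### B. Gabidulin Codes

Let $\alpha\in\mathbb F_{q^s}^n$ have entries that are linearly independent over $\mathbb F_q$. The Gabidulin code [14] of dimension $k$ is
$$C=\langle\alpha,\sigma\alpha,\dots,\sigma^{k-1}\alpha\rangle .$$
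It is MDS, and $\dim(C\cap\sigma C)\ge k-1$.

### C. System Model and PIR Rate

Each of the $m$ files has $\beta$ stripes. Each stripe is encoded into a word of $C$, and server $j$ stores the $j$th symbols. Our servers are the sub-servers of [5], and our $t$ is the quantity $\rho t$ there. Invertible transfer matrices are removed by lifting, as in [5], so we treat the links as perfect. We assume throughout that $m>n^2$.

A *star product scheme* has $r$ rounds. Round $i$ uses a $t$-uniform query code $D_i$ over any subfield of $\mathbb F_{q^s}$.

- **Query stage:** For each of the $m\beta$ stripes, the user draws a fresh uniform word of $D_i$. She adds prescribed offsets to the words belonging to the requested file, and sends the $j$th coordinates to server $j$.
- **Response stage:** Each server returns the inner product of its query and its stored symbols.

The user must decode for all data and all outcomes of her random choices. The PIR rate is $R_{\mathsf{PIR}}=\beta k/(rn)$.

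We write $A\star B$, or simply $AB$, for the span of the coordinatewise products of words of $A$ and $B$. Powers $A^i$ refer to this product.

**Proposition 1.** *For every $t$-uniform $D$ over $\mathbb F_{q^s}$ with $d(C\star D)\ge2$, the rate $(d(C\star D)-1)/n$ is achievable. Every star product scheme satisfies*
$$R_{\mathsf{PIR}}\le\max\Big\{\frac1n,\ 1-\frac{\min_i\dim(C\star D_i)}{n}\Big\}.$$

*Proof.* The first claim is [4, Theorems 7 and 8], since $C$ is MDS.

If $(m-1)\beta<rn$, the rate is less than $k/(m-1)\le1/n$. Otherwise, consider an outcome in which the basis words of all the $D_i$ are drawn for distinct unrequested stripes, and all other random words are zero. The unrequested files then contribute an arbitrary element of $\bigoplus_i CD_i$ to the responses. The requested file must map injectively to the quotient by this space, so $\beta k\le\sum_i(n-\dim CD_i)$. ∎

### D. The Star Product

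For $h=0$, part (a) of the next lemma is a standard bound [15]. Part (c) is Hopf's lemma.

**Lemma 1.**

*(a) If $A\neq0$ and $B$ has codimension at most $h<t$ in a $t$-uniform code, then*
$$\dim AB\ge\min\{|\operatorname{supp}A|,\ \dim A+t-1\}-3h .$$

*(b) The product of a $(w+1)$-uniform and a $(w'+1)$-uniform code is $(w+w'+1)$-uniform.*

*(c) If $A,B\ne0$ and no product of two nonzero words is zero, then $\dim AB\ge\dim A+\dim B-1$.*

*Proof.* (a) Let $I$ be an information set of $A$. Choose $J\subseteq\operatorname{supp}A\setminus I$ of size $\min\{t-1-h,|\operatorname{supp}A|-|I|\}$. Then $AB$ has rank at least $|J|-h$ on $J$. The code $B(-J)$ has at most $h$ common zeros outside $J$, since otherwise $B$ would have rank at most $|J|$ on a set of size $|J|+h+1\le t$. Restricting to $I$ gives $\dim A\,B(-J)\ge|I|-h$. Add the two bounds.

(b) To isolate one of $w+w'+1$ coordinates, make one factor vanish on $w$ of the others and the second factor on the rest.

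(c) The cone of rank one tensors has dimension $\dim A+\dim B-1$, and it meets the kernel of $A\otimes B\to AB$ only in $0$. ∎

The next lemma is a linear form of an argument of Petridis [16]; see also [17].

**Lemma 2.** *Let $Y$ contain a unit. Suppose that $\dim AB-\dim A'B\le\kappa(\dim A-\dim A')$ for every subcode $A'\subseteq A$ of codimension at most $\dim AY-\dim A$. Then*
$$\dim AYB-\dim AB\le\kappa(\dim AY-\dim A).$$

*Proof.* Take a basis $y_1,y_2,\dots$ of $Y$ with $y_1$ a unit, and put $Y_i=\langle y_1,\dots,y_i\rangle$. For $i\ge2$, the subcode $A_i=\{a\in A:ay_i\in AY_{i-1}\}$ has codimension $\dim AY_i-\dim AY_{i-1}$. Since $A_iBy_i\subseteq AY_{i-1}B$,
$$\dim AY_iB-\dim AY_{i-1}B\le\dim AB-\dim A_iB\le\kappa(\dim AY_i-\dim AY_{i-1}).$$
Sum over $i$. ∎

### E. Curves

Curves are smooth, projective and geometrically irreducible. A *pointed curve* is a curve $X$ over $\mathbb K$ with distinct points $P_j$ indexed by the coordinates. For a divisor $G$ disjoint from the $P_j$, let $C_{\mathcal L}(G)$ be the code obtained by evaluating the Riemann–Roch space $\mathcal L(G)$. A code *lies on $X$ in degree $d$* if it is contained in $u\,C_{\mathcal L}(G)$ for some unit $u$ and some $G$ of degree at most $d$.

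Besides the theorems of Riemann–Roch and Clifford [18], we use the following facts about a curve of genus $g$.

- Its embedding by a complete linear system of degree at least $2g+2$ is cut out by quadrics [19].
- An automorphism fixing more than $2g+2$ points is the identity [20].
- Suppose that $X$ and an isomorphism $\phi:\sigma X\to X$ from the conjugate curve are defined over $\mathbb F_{q^e}$, and that $\phi\circ\sigma\phi\circ\dots\circ\sigma^{e-1}\phi$ is the identity. Then $X$ has a model over $\mathbb F_q$ whose rational points are the $P$ with $\phi(\sigma P)=P$ (Weil descent [21]).

Let $N_q(g)$ be the largest number of rational points on a curve of genus $g$ over $\mathbb F_q$. Ihara's constant is $A(q)=\limsup_g N_q(g)/g$. It is at least a positive constant times $\log q$ and at most $\sqrt q-1$, with equality in the upper bound when $q$ is a square [18, Ch. 7].

## III. Gabidulin Codes from Curves

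We begin with the projective line.

**Example 1.** Let $a_1,\dots,a_n\in\mathbb F_q$ be distinct, and let $\zeta$ have degree $s\ge n$ over $\mathbb F_q$. The elements $\alpha_j=1/(\zeta-a_j)$ are independent over $\mathbb F_q$, because a relation would give a nonzero polynomial of degree less than $n$ vanishing at $\zeta$. We have $\alpha_j^{q^i}=1/(\zeta^{q^i}-a_j)$, so the Gabidulin code has a Cauchy generator matrix. It is a GRS code on the points $a_j$, and it achieves (1).

This example needs $q\ge n$. Curves of higher genus remove that restriction.

**Theorem 1.** *Suppose that a curve of genus $g$ over $\mathbb F_q$ has $n$ distinct rational points, and that $k+t+g\le n$. Then, for some $s$, there are an $[n,k]$ Gabidulin code over $\mathbb F_{q^s}$ and a star product scheme, private against $t$ servers, with*
$$R_{\mathsf{PIR}}\ge1-\frac{k+t-1+g}{n}.$$

*Proof. Storage code.* Call the points $P_1,\dots,P_n$. We first find a rational divisor $G_0$ of degree $g-1$ with $\mathcal L(G_0)=0$. Start with $-P_1$, and let $K$ be a canonical divisor. If $\mathcal L(G)=0$ and $i=g-1-\deg G>0$, then $K-G$ has degree $g-1+i$ and $i$ independent sections. It therefore has at most $g<n$ base points. Adding to $G$ a point $P_j$ that is not a base point preserves $\mathcal L(G)=0$. Iterating gives $G_0$, which we move off the $P_j$ by linear equivalence.

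Take a closed point of degree $s\ge n+g$ outside the support of $G_0$, with geometric points $Q_i=\sigma^iQ_0$. The space $\mathcal L(G_0+Q_0)$ is spanned by a function $y$ over $\mathbb F_{q^s}$ with a pole at $Q_0$. Put $\alpha_j=y(P_j)$.

The $i$th conjugate of $y$ takes the value $\alpha_j^{q^i}$ at $P_j$, and $Q_i$ is its only pole among $Q_0,\dots,Q_{s-1}$. Hence the $s$ conjugates form a basis of $\mathcal L(G_0+\sum_iQ_i)$. This space evaluates onto $\mathbb K^n$, since $g-1+s-n\ge2g-1$. So the matrix $(\alpha_j^{q^i})$ has rank $n$, and the $\alpha_j$ are independent over $\mathbb F_q$. The resulting Gabidulin code satisfies
$$C\subseteq C_{\mathcal L}(G),\qquad G=G_0+Q_0+\dots+Q_{k-1},\qquad\deg G=k+g-1 .$$

*Query code.* The effective classes form a proper closed subset of $\operatorname{Pic}^{g-1}$, and finitely many translates of it cannot cover this irreducible variety. So there is a divisor $H$ over $\mathbb K$ of degree $t+g-1$, disjoint from the $P_j$, with
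$$\mathcal L\Big(H-\sum_{j\in T}P_j\Big)=0,\qquad\mathcal L\Big(G+H-\sum_{j\in S}P_j\Big)=0$$
for all $|T|=t$ and $|S|=k+t+g-1$. Replace $s$ by a multiple so that $H$ is defined over $\mathbb F_{q^s}$, and let $D=C_{\mathcal L}(H)$.

*Privacy.* The space $\mathcal L(H)$ has dimension at least $t$ and evaluates injectively on every $T$. Thus $D$ is $t$-uniform.

*Decodability.* No nonzero word of $C\star D\subseteq C_{\mathcal L}(G+H)$ has $k+t+g-1$ zeros. Apply Proposition 1. ∎

**Example 2.** The Hermitian curve over $\mathbb F_{64}$ has genus $28$ and $513$ rational points. For $n=512$ and $k=t=128$, Theorem 1 gives rate $229/512$, while (1) is $257/512$.

## IV. Bounds for Two or More Colluding Servers

By Proposition 1, a rate (1) above $1/n$ needs a query code with $\dim(C\star D)-k\le t-1$. The next theorem shows that this difference is much larger when $q$ and $t$ are small.

**Theorem 2.** *Let $C$ be an $[n,k]$ Gabidulin code, let $D$ be $2$-uniform, and put $\delta=\dim(C\star D)-k$.*

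*(a) With $\ell=\lceil\log_q3n\rceil$,*
$$\delta\ge\frac{\min\{k,n-k\}}{6(q-1)\ell}-\ell .$$

*(b) If $D$ is defined over $\mathbb F_q$, then with $\nu=(q-1)n/q^2$,*
$$\delta\ge\min\{k,\ n-k,\ \nu-\sqrt{2\nu}\}.$$

Part (a) replaces an almost invariant subspace by an invariant one, in the spirit of [22]. The minimization used is that of the Harder–Narasimhan filtration.

*Proof.* (a) On codes of dimension $k$, consider the metric $\operatorname{dist}(A,B)=\dim(A+B)-k$. It is invariant under $\sigma$ and under multiplication by units.

The ratio $x$ of two generic words of $D$ is a unit with distinct entries, and $\operatorname{dist}(C,xC)\le\delta$. Applying $\sigma^i$ and using $\operatorname{dist}(C,\sigma^iC)\le i$ gives $\operatorname{dist}(C,x^{q^i}C)\le\delta+2i$. Expanding $e$ in base $q$, we obtain
$$\operatorname{dist}(C,x^eC)\le\Delta:=(q-1)\ell(\delta+\ell)\qquad(0\le e<3n).$$
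Suppose that $6\Delta<\min\{k,n-k\}$. For an integer $a$ and a subspace $Z\subseteq\mathbb K^n$, put
$$F_a(Z)=a\dim Z-\sum_{e=0}^{3n-1}\dim(Z\cap x^eC).$$
This function is submodular, so it has a largest minimizer $Z_a$.

If $F'-F_{a-1}$ is nondecreasing under inclusion, then every minimizer $Z'$ of $F'$ lies in $Z=Z_{a-1}$. Indeed,
$$F_{a-1}(Z+Z')-F_{a-1}(Z)\le F_{a-1}(Z')-F_{a-1}(Z\cap Z')\le F'(Z')-F'(Z\cap Z')\le0 .$$
This applies to $F'=F_a$. It also applies to $F'(Z)=F_a(x^{-1}Z)$, for which the difference is $\dim Z-\dim(Z\cap x^{3n}C)+\dim(Z\cap C)$. Hence both $Z_a$ and $xZ_a$ lie in $Z_{a-1}$.

Let $n\le a\le2n$ and $z=\dim Z_a$. Then
$$az-3n\min\{z,k\}\le F_a(Z_a)\le F_a(C)\le ak-3n(k-\Delta), \tag{2}$$
so $|z-k|\le3\Delta$. As $6\Delta<n$, some $a$ in this range has $Z_a=Z_{a-1}$. This space is invariant under $x$, so it is a coordinate subspace.

By (2), some $e$ has $\dim(Z_a\cap x^eC)\ge k-3\Delta>0$. Since $x^eC$ is MDS, this dimension equals $k-(n-z)\le2k+3\Delta-n$. Thus $n-k\le6\Delta$, a contradiction.

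(b) Assume $\delta<\min\{k,n-k\}$. Let $C_h=\langle\alpha,\dots,\sigma^{h-1}\alpha\rangle$. If $C_{h+1}D=C_hD$, this space is $\sigma$-invariant because $\sigma D=D$, and so it contains $C_nD=\mathbb K^n$. Since $CD\ne\mathbb K^n$, the spaces $C_hD$ increase strictly up to $h=k$. In particular $\dim C_hD\le h+\delta<2h$ for $h=\delta+1$.

Choose independent uniform words $z,z'\in D\cap\mathbb F_q^n$. The sets $\{j:z_j\ne0=z'_j\}$ and $\{j:z_j=0\ne z'_j\}$ have expected size $\nu$. By $2$-uniformity, each size has variance less than $\nu$. By Chebyshev's inequality, both sizes exceed $\nu-\sqrt{2\nu}$ for some choice of $z,z'$.

As $\dim C_hD<2h$, there are $c,c'\in C_h$, not both zero, with $zc=z'c'$. The word $c$ vanishes on the first set and $c'$ on the second. A nonzero word of $C_h$ has at most $\delta$ zeros, which proves the bound. ∎

**Example 3.** Take $q=2$, $k=n/2$, $t=2$ and binary queries. Every star product scheme has rate at most $1/4+o(1)$, whereas (1) tends to $1/2$.

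## V. Bound for a Constant Fraction of Colluding Servers

We now prove a converse to Theorem 1. We first place a shortened query code on a curve. We then bound the genus, descend the curve to $\mathbb F_q$, and recover the coordinates lost by shortening.

### A. Recognizing Functions and Curves

A word $y$ *agrees* with a function $f$ at $j$ if $f$ is regular at $P_j$ and $f(P_j)=y_j$.

**Lemma 3.** *Suppose that every word $y$ of a code $A$ agrees, at all but $e$ coordinates, with a function $f_y$ of degree at most $d$. If the length exceeds $3(d+e)$, then $y\mapsto f_y$ is linear. Moreover, all $f_y$ lie in one space $\mathcal L(G)$ with $\deg G\le d$, and a single set of at most $e$ coordinates contains all disagreements.*

*Proof.* A linear combination of three such functions has degree at most $3d$, so it is zero if it vanishes at all but $3e$ points. This gives uniqueness and linearity. Agreement at a coordinate, and a bound on the pole order at a point, are then linear conditions on $y$. Take the pole divisor and the disagreement set of a generic word. ∎

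**Lemma 4.** *Let $A$ have dimension $a\ge100$ and length at least $100a$. Suppose that it lies in degree $1.01a$ on two pointed curves $X,X'$ of genus at most $a/100$. Then some isomorphism $X'\to X$ maps $P'_j$ to $P_j$ for all but $2a$ indices.*

*Proof.* On $X$, the code corresponds to a subspace $\mathcal A\subseteq\mathcal L(G)$ of codimension at most $0.02a$. For $v\in\mathcal A$, let $v'$ be the function on $X'$ that gives the same word.

Choose an effective divisor $H$ on $X$ of degree $\lceil a/2\rceil$, disjoint from the $P_j$. Then $\dim(\mathcal A\cap\mathcal L(G-H))\ge0.49a$. Hence every $f\in\mathcal L(H)$ has the form $v_1/v_2$ with $v_1,v_2\in\mathcal A$. The function $f^*=v_1'/v_2'$ has degree at most $1.01a$, and $f^*(P_j')=f(P_j)$ for all but $1.01a$ indices.

By Lemma 3, the map $f\mapsto f^*$ is linear and has a common exceptional set. Counting zeros shows that it preserves quadratic relations. Since the image of $X$ under $|H|$ is cut out by quadrics, we obtain a morphism $\phi:X'\to X$ with $f^*=f\circ\phi$. Outside the exceptional set, $\phi(P'_j)=P_j$.

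A generic $f$ has degree at least $a/2$, so $\deg\phi\le2$. For $v_1,v_2\in\mathcal A$, the functions $(v_1/v_2)\circ\phi$ and $v_1'/v_2'$ therefore have degree at most $2.02a$. They agree at more than $90a$ points, so they are equal. A generic $v_1/v_2$ has degree at least $a-1$. Thus $(a-1)\deg\phi\le1.01a$, and $\deg\phi=1$. ∎

### B. Finding a Curve

**Proposition 2.** *There is an absolute constant $c_0\ge1000$ with the following property. Let $C$ be an $[n_1,k]$ MDS code and $Z$ a $(w+1)$-uniform code with $\dim CZ\le k+w+\gamma$, where $\gamma\ge0$. Assume $w\ge c_0(\gamma+1)$ and $\min\{k,n_1-k\}\ge c_0^2w$. After deleting at most $c_0w$ coordinates, $Z$ lies in degree $1.001w$ on a pointed curve of genus at most $w/1000$.*

*Proof.* Let $\varepsilon$ be a sufficiently small absolute constant, and take $c_0$ large in terms of $\varepsilon$. Constants in $O(\cdot)$ do not depend on $\varepsilon$. Put $\Delta=\lceil\varepsilon^2w\rceil$ and $\Lambda=15w+4w/\varepsilon^3$. By Lemma 1(b), $Z^i$ is $(iw+1)$-uniform.

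*Step 1: The powers of $Z$ are small.* Choose $A\subseteq C$ minimizing $\dim AZ-(1+\varepsilon^3)\dim A$. Let $h$ be its codimension, and let $e_i=\dim AZ^i-\dim A$. Comparison with $C$ gives $0\le e_1\le w+\gamma-\varepsilon^3h$, so $h\le2w/\varepsilon^3$. Lemma 2 gives $e_{i+1}\le e_1+(1+\varepsilon^3)e_i$. Hence $e_i\le iw+O(\varepsilon^3w)$ for $i\le14$.

Let $y\in Z^{14}$ have zero set $T$. The code $AZ^{14}$ has rank at least $\min\{|T|,k\}-h$ on $T$. Its subcode $Ay$ vanishes on $T$ and has dimension at least $\min\{n_1-|T|,k\}-h$. Therefore
$$\min\{|T|,k\}+\min\{n_1-|T|,k\}\le k+\Lambda .$$
Since $k$ and $n_1-k$ exceed $\Lambda$, either $y$ has weight at most $\Lambda$ or it has at most $\Lambda$ zeros.

The words of the first kind thus form a subspace. Its support is that of a generic member, so it has size at most $\Lambda$. Delete this support. Now every nonzero word of $Z^{14}$ has at most $\Lambda$ zeros. The same holds for lower powers, on multiplying by a unit. Nonzero words of $A$ still have weight greater than $\Lambda$, so Lemma 1(c) gives
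$$\dim Z^i\le e_i+1\le iw+\Delta\qquad(i\le14). \tag{3}$$

For $i=2,4$, a nonzero $y\in Z^i$ in fact has fewer than $iw+\Delta$ zeros. Indeed, if $T$ is its zero set, then $yZ^2\subseteq Z^{i+2}(-T)$, and so
$$2w+1\le(i+2)w+\Delta-\min\{|T|,(i+2)w\}.$$

*Step 2: A substitute for a Riemann–Roch space.* Choose a set $S$ of $3w$ coordinates, and let $N$ be the set of the others. Restriction to $N$ is injective on $Z^i$ for $i\le14$. We regard these codes as subspaces of $\mathbb K^N$ whose words also have well-defined values on $S$. Put
$$Y=Z^4(-S),\qquad E=(Z^4)^\perp\subseteq\mathbb K^N,\qquad L=(YE)^\perp=\{y\in\mathbb K^N:yY\subseteq Z^4\}.$$
The code $Y$ is $(w+1)$-uniform, and $E$ is $(|N|-4w-\Delta)$-uniform. The code $L$ contains the all-one word $\mathbf 1$. Its nonzero words have at most $\Lambda$ zeros, as is seen on multiplying by a unit of $Y$. We claim that
$$\dim L\ge3w-O(\varepsilon w). \tag{4}$$

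Since $Z^2E\subseteq(Z^2)^\perp$, we have $\dim Z^2E-\dim Z^2\le|N|-4w$. Every nonzero $B\subseteq Z^2$ has support of size at least $|N|-2w-\Delta$. So Lemma 1(a) and (3) give $\dim BE-\dim B\ge|N|-4w-2\Delta$.

Choose a nonzero $B\subseteq Z^2$ minimizing $\dim BE-(1+\varepsilon)\dim B$. By these two bounds, $B$ has codimension at most $2\Delta/\varepsilon=O(\varepsilon w)$, and $\dim BE\le|N|-2w+\Delta$. Also $BY\subseteq Z^6(-S)$, so
$$\dim BY-\dim B\le w+O(\varepsilon w)<\dim B .$$
Lemma 2 therefore applies and gives $\dim BYE\le|N|-w+O(\varepsilon w)$.

On the other hand, $YE$ has full support, so Lemma 1(a) gives
$$\dim BYE\ge\min\{|N|,\ \dim YE+2w\}-O(\varepsilon w).$$
Hence $\dim YE\le|N|-3w+O(\varepsilon w)$, which is (4).

*Step 3: Two exact relations.* Fix a unit $z_0\in Z$. For $4\le i\le6$, the code $Z^{i-1}$ restricts onto $\mathbb K^S$, so $Z^i=Z^i(-S)+z_0Z^{i-1}$. Multiplying by $Z$ and taking the words that vanish on $S$ gives $Z^{i+1}(-S)=Z^i(-S)Z$. Thus
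$$Y':=Z^7(-S)=YZ^3,\qquad LY'\subseteq Z^7 .$$

Let $S_1\subseteq S$ consist of the coordinates at which $LY'$ is not identically zero. For generic $b\in L$, the code $bY'=(bY)Z^3$ is nonzero at every coordinate of $S_1$. It then restricts onto $\mathbb K^{S_1}$, because $Z^3$ does. Consequently
$$LY'=Y'+bY' . \tag{5}$$
The subspace $Y''=\{x\in Y':bx\in Y'\}$ has codimension at most $3w$ in $Y'$. For $x_0,x_1,x_2\in Y'$,
$$x_0+bx_1+b^2x_2=0\quad\Longrightarrow\quad x_2\in Y'' . \tag{6}$$
To see this, multiply by $x_2$ to get $x_0x_2+(bx_1)x_2+(bx_2)^2=0$ in $Z^{14}$. On $S$ the first two terms vanish, and so $bx_2$ vanishes there too.

*Step 4: The curve.* Let $\xi$ be an indeterminate, and define the $\mathbb K[\xi]$-module
$$M=Y'[\xi]\big/\langle\xi x-bx:x\in Y''\rangle .$$
If $W$ is a complement of $Y''$ in $Y'$, then $M=Y'\oplus\xi W\oplus\xi^2W\oplus\cdots$. Let $M_i$ be the part of degree at most $i$. Substituting $b$ for $\xi$ gives a map $\pi:M\to\mathbb K^N$.

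The map $\pi$ is injective on $M_2$. Indeed, (6) shows that an element of the kernel has no term in $\xi^2W$. If $x_0+bx_1=0$, then $x_1\in Y''$, so it has no term in $\xi W$ either.

By (5), for $y\in L$ and $x\in Y'$ there is a unique $\hat y(x)\in M_1$ with $\pi(\hat y(x))=yx$. The differences $\xi\hat y(x)-\hat y(bx)$, for $x\in Y''$, lie in $M_2\cap\ker\pi=0$. So $\hat y$ extends to a $\mathbb K[\xi]$-linear endomorphism of $M$. Any two of these endomorphisms commute, because their commutator maps $Y'$ into $M_2\cap\ker\pi$. Also $\hat{\mathbf 1}$ is the identity and $\hat b=\xi$.

Thus $\bigoplus_iM_i$ is a finitely generated graded module over $\operatorname{Sym}L$, with Hilbert function $\dim Y'+i\dim W$. Its support $\Gamma\subseteq\mathbb P(L^*)$ has dimension at most one. The degrees of its one-dimensional components sum to at most $3w$.

Each $j\in N$ gives a point $p_j:y\mapsto y_j$ in the affine chart $\mathbf 1\ne0$. This point lies on $\Gamma$: apply any form annihilating the module to a unit of $Y'$, and then apply $\pi$.

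No $p_j$ is isolated in $\Gamma$. Otherwise $M$ would have a nonzero finite-dimensional summand, and $\xi$ would have an eigenvector $x$. The decomposition of $M$ forces $x\in Y''$, so $(b-\lambda\mathbf 1)x=0$ for some $\lambda\in\mathbb K$. This is impossible, since both factors are nonzero and have at most $\Lambda$ zeros.

A hyperplane contains $p_j$ for at most $\Lambda$ indices, and a component of degree $d$ spans a vector space of dimension at most $d+1$. By (4), each component of degree in $(w/2,2w]$ lies in a hyperplane. The smaller components can be split into $O(1)$ groups of total degree at most $w$, and each group lies in a hyperplane. There is at most one component of degree greater than $2w$. It therefore exists, contains $p_j$ for all but $O(\Lambda)$ indices, and lies in no hyperplane.

Let $X$ be its normalization, and lift these $p_j$ to points $P_j$. Then $L$ embeds in a space $\mathcal L(G)$ with $\deg G\le3w$, in such a way that $y(P_j)=y_j$. By (4) and Clifford's theorem, $G$ is nonspecial. So $X$ has genus $O(\varepsilon w)$.

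*Step 5: $Z$ lies on $X$.* Let $0\ne z\in Z$. Choose a nonzero $x\in Y$ vanishing on a set $T\subseteq N$ of size $w$. Nonzero words of $zL+z_0L$ have at most $\Lambda$ zeros, since a unit of $Y$ multiplies them into $Z^5$. Hence multiplication by $x$ embeds $zL+z_0L$ in $Z^5(-T)$, which has dimension at most $4w+\Delta$. By (4),
$$\dim(zL\cap z_0L)\ge2w-O(\varepsilon w). \tag{7}$$
In particular $zy=z_0y'$ for some nonzero $y,y'\in L$. Thus $z/z_0$ agrees with the function $f=y'/y$ outside the zeros of $y$.

Taking $z/z_0$ with distinct entries shows that the $P_j$ are distinct after at most $\Lambda$ further deletions. For any given $z$, all pairs $(y,y')$ then give the same function $f$, because any two such functions agree at more than $6w$ points. Each corresponding $y$ lies in $\mathcal L(G-(f)_\infty)$. So (7) gives $\deg f\le w+O(\varepsilon w)$.

Lemma 3 applied to $z_0^{-1}Z$ completes the proof. In total, $O(\Lambda)$ coordinates were deleted. ∎

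### C. Genus and Field of Definition

Let $C$ now be an $[n,k]$ Gabidulin code, and let $D$ be $t$-uniform with $\dim CD=k+t-1+\gamma$. Let $w$ be the least even integer with $w\ge c_0(\gamma+1)$. Assume that $\min\{k,t,n-k-t\}$ is at least a sufficiently large absolute constant times $w$.

**Proposition 3.** *For each set $U$ of $t-w-1$ coordinates there is a pointed curve $X_U$ of genus at most $\gamma$, indexed by all but $O(w)$ coordinates outside $U$. For every set $V$ of $k-w/2$ coordinates disjoint from $U$, it has the following properties.*

*(i) After deleting $U$, $V$ and $O(w)$ further coordinates, $C(-V)$ lies on $X_U$ in degree $0.503w$.*

*(ii) $X_U$ has a model over $\mathbb F_q$ in which all but $O(w)$ of the points indexed outside $U\cup V$ are rational.*

*Proof.* On the complement of $U$, the code $Z=D(-U)$ is $(w+1)$-uniform, and $\dim CZ\le\dim CD-|U|=k+w+\gamma$. Let $X_U$ be given by Proposition 2, and let $g\le w/1000$ be its genus. Then $Z$ corresponds to a space $\mathcal Z\subseteq\mathcal L(G)$ with $\dim\mathcal Z\ge w+1$ and $w\le\deg G\le1.001w$.

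*The storage code.* The code $C(-V)$ is MDS of dimension $w/2$ outside $V$, and
$$\dim C(-V)Z\le\dim CZ-|V|\le 3w/2+\gamma . \tag{8}$$
Fix a unit $u\in C(-V)$. For nonzero $v\in C(-V)$, (8) gives $\dim(vZ\cap uZ)\ge w/2+2-\gamma$. As in Step 5, $v/u$ agrees at all but $1.001w$ coordinates with a function of degree at most
$$\deg G+1-(w/2+2-\gamma)\le0.503w .$$
Lemma 3 proves (i).

*The genus.* We restrict to a generic divisor, following [10]. Let $\mathcal C$ be the function space corresponding to $u^{-1}C(-V)$. Let $G'$ be the least divisor with $\mathcal C\subseteq\mathcal L(G')$, and put $d=\deg G'\le0.503w$.

Take a basis $f_i$ of $\mathcal C$ and indeterminates $u_i$. Extend the constants to $\mathbb K'=\mathbb K(u_1,\dots,u_{w/2})$, and put $f=\sum u_if_i$. Since $\mathcal C$ has no base point, the divisor $(f)+G'$ is the generic fibre of an incidence variety that is a vector bundle over $X_U$. It is therefore a single closed point, with residue field $\mathbb E$ of degree $d$ over $\mathbb K'$.

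The image of $\mathcal C$ in $\mathbb E$ has dimension $w/2-1$. The space $\mathcal L(G)$ maps onto $\mathbb E$, since $\deg G-d>2g-2$. So the image of $\mathcal Z$ has dimension at least $d-w/1000$.

These two dimensions sum to more than $d$. For every nonzero linear functional $\lambda$ on $\mathbb E$, the form $\lambda(xy)$ is nondegenerate, so it cannot vanish on the two images. Hence $\mathcal C\mathcal Z$ maps onto $\mathbb E$. The kernel contains $f\mathcal Z$. Evaluation at the $P_j$ is injective on $\mathcal C\mathcal Z$, so (8) yields
$$d\le\dim\mathcal C\mathcal Z-\dim\mathcal Z\le w/2-1+\gamma .$$
Since $\dim\mathcal L(G')\ge w/2>g$, the divisor $G'$ is nonspecial. Therefore $g=d+1-\dim\mathcal L(G')\le\gamma$.

*Descent.* Since $\dim(C\cap\sigma C)\ge k-1$, the code $A=(C\cap\sigma C)(-V)$ has dimension at least $w/2-1$. As a subcode of $C(-V)$, it lies on $(X_U,P_j)$. As a subcode of $\sigma(C(-V))$, it lies on the conjugate curve $(\sigma X_U,\sigma P_j)$. Lemma 4 gives an isomorphism $\phi:\sigma X_U\to X_U$ with $\phi(\sigma P_j)=P_j$ for all but $O(w)$ indices outside $U\cup V$.

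Choose $e$ such that the curve, the points and $\phi$ are defined over $\mathbb F_{q^e}$. The automorphism $\phi\circ\sigma\phi\circ\dots\circ\sigma^{e-1}\phi$ fixes more than $2g+2$ points, so it is the identity. Weil descent proves (ii). ∎

### D. The Converse

**Theorem 3.** *For every $\mu>0$ there is a constant $c$, independent of $q$ and $s$, with the following property. Let $\min\{k,t,n-k-t\}\ge\mu n$. Let $C$ be any $[n,k]$ Gabidulin code over $\mathbb F_{q^s}$, and let $D$ be any $t$-uniform code with*
$$\dim(C\star D)=k+t-1+\gamma .$$
*Then some curve over $\mathbb F_q$ of genus at most $\gamma$ has at least $n-c(\gamma+1)$ rational points.*

*Proof.* Lemma 1(a) gives $\gamma\ge0$. If $n\le c(\gamma+1)$, take the projective line. Otherwise, for large $c$, Proposition 3 applies and $w$ is an arbitrarily small fraction of $\mu n$.

Put $b=\lfloor(n-k-t)/8\rfloor$. Choose disjoint coordinate sets $W$ and $J$ of sizes $t+2b$ and $b$. Partition all $n$ coordinates into $p=O(1/\mu)$ blocks $I_1,\dots,I_p$ of size at most $b$. For each pair $i,j$, including $i=j$, choose

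- a set $U_{ij}\subseteq W\setminus(I_i\cup I_j)$ of size $t-w-1$;
- a set $V_{ij}$ of size $k-w/2$, disjoint from $W\cup J\cup I_i\cup I_j$.

The second choice is possible because $n-t-5b\ge k$. By Proposition 3(ii), the curve $X_{ij}=X_{U_{ij}}$ has a model over $\mathbb F_q$ on which all but $O(w)$ indices in $J\cup I_i\cup I_j$ give distinct rational points.

The set $V_{ij}$ is disjoint from every $U_{i'j'}$. So, on their common coordinates and up to $O(w)$ deletions, $C(-V_{ij})$ lies on both $X_{ij}$ and $X_{i'j'}$. By Lemma 4, these curves are isomorphic. The isomorphism matches all but $O(w)$ of the points indexed by $J$ and by any block common to the two pairs.

An isomorphism is determined by its values on more than $2\gamma+2$ points. The points indexed by $J$ thus show that all these isomorphisms are compatible with one another and with the $\mathbb F_q$-structures. We may identify all the $X_{ij}$ with one curve $X$ over $\mathbb F_q$.

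Assign to each index in $I_i$ its point on $X_{ii}$. Discard the $O(p^2w)$ indices that are exceptional for some curve or some isomorphism. The remaining points are rational. They are distinct, because any two blocks occur together on some $X_{ij}$. ∎

**Corollary 1.** *Fix $q$, and let $k/n\to\kappa$ and $t/n\to\theta$, where $\kappa,\theta>0$ and $\kappa+\theta<1$. Let $R_n$ be the supremum of the rates of star product schemes with $m>n^2$ files, over all $s$ and all $[n,k]$ Gabidulin codes over $\mathbb F_{q^s}$. There is a constant $c$, depending only on $\kappa$ and $\theta$, such that*
$$1-\kappa-\theta-\frac1{A(q)}\ \le\ \limsup_{n\to\infty}R_n\ \le\ \max\Big\{0,\ 1-\kappa-\theta-\frac1{A(q)+c}\Big\}.$$

*Proof.* For the lower bound, apply Theorem 1 to a sequence of curves with $n/g\to A(q)$. For the upper bound, Theorem 3 gives $n\le\max_{g\le\gamma}N_q(g)+c(\gamma+1)$ for every query code. Hence $\gamma\ge n/(A(q)+c)-o(n)$, and Proposition 1 applies. ∎

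**Remark 1.** For square $q\to\infty$, the least asymptotic loss relative to (1) is thus $q^{-1/2}+O(q^{-1})$. Taking $\gamma=0$ in Theorem 3 shows that, in its range, the exact rate (1) requires $n\le q+1+c$. Example 1 attains (1) whenever $n\le q$.

## VI. Conclusion

We studied star product PIR from Gabidulin-coded storage with many files. Curves over the base field give codes whose rate is within $g/n$ of the GRS rate. When $k$, $t$ and $n-k-t$ are proportional to $n$, no choice of extension degree, evaluation points or query code reduces the asymptotic loss by more than a factor $1+c/A(q)$, provided that the rate stays positive. The constant $c$ is large and has not been optimized.

For fixed $q$ and $t$ with unrestricted query fields, the loss is only shown to lie between order $1/\log n$ and a constant. Our upper bounds also do not cover schemes that correlate the rounds, apply field automorphisms to the data, or mix the symbols of several sub-servers as in [6]. These cases are left for future work.
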